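# The Space Cost of Heavy Hitters Without Spillover

Claude

*Autonomous unpublished manuscript*

## Abstract

Private heavy hitter algorithms add noise to a small summary of the stream, so they depend on how that summary reacts to one update. Holland recently showed that SpaceSaving reacts mildly: among the items tracked on both of two neighboring streams, at most one counter changes, and it changes by one. That counter may, however, belong to an item unrelated to the update. We ask how much memory is needed to limit this *spillover* to $\eta$ per item.

We determine the answer, up to a constant factor, for deterministic summaries over large universes. For streams with $T$ time slots and additive error $T/k$, it is
$$\Theta\Big(k+\tfrac1\eta\log\big(1+k\min\{1,\ \eta\log(eT/k)\}\big)\Big)\quad\text{words}.$$
Thus spillover $(\log k)/k$ is asymptotically free, spillover $1/k$ costs a factor of $\min\{\log\log(T/k),\log k\}$, and spillover zero costs a factor of $\log(T/k)$. In particular, Lossy Counting is optimal among deterministic summaries without spillover. We also give a tight, and different, bound for streams in which removing an update shifts all later updates.

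As an application, we release heavy hitters with a separate privacy budget for each item, using $(1+o(1))k$ counters over a wide range of budgets.

## 1 Introduction

The frequencies in a stream of length $T$ can be estimated to within $T/k$ with $k$ counters, using either Misra–Gries [14] or SpaceSaving [13]. To release such a summary under differential privacy (DP), one must understand how it differs on streams that differ in one update. Lebeda and Tětek [11] described these differences for Misra–Gries. Holland [10] did so for SpaceSaving, by showing that the two executions always remain in one of four joint states.

In two of Holland's states, *some* shared counter differs by one. It need not be the counter of the item that was removed. Evictions pass the extra unit from item to item, and it can end up on any heavy hitter. An exact histogram has no such effect.

The distinction is invisible when every counter receives the same noise, but it matters as soon as items are treated differently. With an exact histogram, one can protect visits to a sensitive website by adding more noise to that website's count. With SpaceSaving this fails, because the visit may surface in the lightly protected count of another website.

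We say that a summary has *spillover* $\eta$ if an update changes the estimate of each other item by at most $\eta$. SpaceSaving and Misra–Gries have spillover one. Lossy Counting [12], when driven by a public clock, has spillover zero, but uses $O(k\log(T/k))$ counters. This raises two questions that do not appear to have been studied. Is the extra logarithm necessary? And what lies between the two extremes?

### 1.1 Our contributions

We consider *slotted* streams, where a removed update leaves an empty time slot, and *unslotted* streams, where it leaves no gap. Put $\ell=\ln(eT/k)$ and
$$K_{\rm s}=k+\frac1\eta\ln\big(1+k\min\{1,\eta\ell\}\big),\qquad K_{\rm u}=k+\frac1\eta\ln(e\eta T).$$
At $\eta=0$ we use the limit $K_{\rm s}=k+k\ell$.

**Theorem 1.** *Let $400\le k\le T$ be integers, and let the universe have size $u\ge T^2$. The least memory of a deterministic summary with error $T/k$ and spillover $\eta$ is*

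1. *$\Theta(K_{\rm s}\log u)$ bits on slotted streams, for every $0\le\eta\le1$;*
2. *$\Theta(K_{\rm u}\log u)$ bits on unslotted streams, for every $1/T\le\eta\le1/16$.*

*The implied constants are absolute.*

The following table gives some values, in words of $\log u$ bits.

| Spillover | Lossy Counting, slotted | Optimum, slotted | Optimum, unslotted |
|---|---|---|---|
| $1/\sqrt k$ | $O(k\ell)$ | $\Theta(k)$ | $\Theta(k+\sqrt k\log T)$ |
| $1/k$ | $O(k\ell)$ | $\Theta(k\log(1+\min\{\ell,k\}))$ | $\Theta(k\ell)$ |
| $0$ | $O(k\ell)$ | $\Theta(k\ell)$ | $\Theta(T)$ |

The last entry follows from the case $\eta=1/T$ and exact counting. Our results have three parts.

- We give a counter-based algorithm, Flood, that attains both bounds. On slotted streams it has the worst-case error guarantee of SpaceSaving and never needs more than $k+\eta^{-1}\ln k$ counters.
- We prove matching lower bounds for arbitrary deterministic one-pass algorithms, whether or not they are counter-based.
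- We release Flood privately with item-dependent noise. If the noise scales differ by a factor of $o(\sqrt k/\log k)$, then with $(1+o(1))k$ counters each item receives asymptotically the privacy it would have in an exact histogram.

### 1.2 Algorithm overview

A new item in SpaceSaving inherits the minimum counter, which we picture as a water level. When a single counter determines the level, any discrepancy in that counter passes in full to the next item. In Lossy Counting the level rises at a fixed speed. Nothing is passed on, but the table can become crowded.

Flood lets the level rise faster as the table fills, by a factor of $e^\eta$ for each additional item. Suppose one counter is a unit higher than it would otherwise be. It stays above water for one more unit of level, and during that time the level gains at most $\eta$. Then the counter is submerged and the extra unit is gone. A monotonicity argument shows that the gain is never amplified afterwards.

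### 1.3 Paper Outline

Section 2 fixes the models, and Section 3 examines the spillover of known summaries. Section 4 analyzes Flood and its private release. Section 5 proves the lower bounds. Appendix A covers further related work, and Appendix B treats finite precision.

## 2 Preliminaries

### 2.1 Privacy

Let $\mathcal U$ be a universe of $u$ items. A *slotted* stream is a sequence $X=(x_1,\dots,x_T)$ over $\mathcal U\cup\{\bot\}$, and removing an update means replacing it by $\bot$. An *unslotted* stream is a sequence over $\mathcal U$ of length at most $T$, and removing an update means deleting it. In either model we write $X\to_x X'$ if $X'$ is obtained from $X$ by removing one occurrence of $x$.

We allow the privacy budget to depend on the item, as in per-record DP [16].

**Definition 1.** A mechanism $\mathcal M$ is $((\varepsilon_x)_{x\in\mathcal U},\delta)$-DP if, whenever $X\to_xX'$ or $X'\to_xX$, every event $A$ satisfies
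$$\Pr[\mathcal M(X)\in A]\le e^{\varepsilon_x}\Pr[\mathcal M(X')\in A]+\delta .$$

We use the standard bound for Gaussian noise, with the coordinates rescaled.

**Lemma 1 (Gaussian mechanism [5]).** *Let $G$ have independent coordinates $G_i\sim\mathcal N(0,\sigma_i^2)$, and suppose $\sum_i(v_i-v_i')^2/\sigma_i^2\le\Delta^2$. For $\delta\in(0,1)$ and $\varepsilon=\Delta^2/2+\Delta\sqrt{2\ln(1/\delta)}$, every event $A$ satisfies $\Pr[v+G\in A]\le e^\varepsilon\Pr[v'+G\in A]+\delta$.*

### 2.2 Heavy Hitter Detection

A *summary* is a deterministic one-pass algorithm whose final state provides a real estimate $E_y(X)$ of the frequency $f_y(X)$ of every item $y$. Its memory is the number of bits that it carries from one position to the next. The current position is available for free, and computation is unrestricted.

The summary has *error* $T/k$ if $|E_y(X)-f_y(X)|\le T/k$ for all $X$ and $y$. Heavy hitters are then found by thresholding the estimates. Throughout, $k\le T$ are positive integers.

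**Definition 2.** A summary has *spillover* $\eta$ if $X\to_xX'$ implies $|E_y(X)-E_y(X')|\le\eta$ for all $y\ne x$.

Equivalently, for every query $y$, the answer $E_y(X)+\mathrm{Laplace}(1/\varepsilon)$ is $\eta\varepsilon$-DP with respect to the updates of all other items.

## 3 Prior Methods

### 3.1 Counter Methods

SpaceSaving increments the counter of a tracked item. If an untracked item arrives at a full table, it takes over a minimum counter and increments it. Holland [10, Corollary 1] shows that, under a suitable eviction rule, at most one shared counter differs between neighboring streams. Extra capacity does nothing to keep that difference on the right item.

**Lemma 2.** *Consider SpaceSaving with capacity $m<\min\{u,T\}$ and any eviction rule. For any items $x\ne y$, there are streams $X\to_xX'$ on which $y$ has frequency $T-m$ and its counters differ by one.*

*Proof.* Let $X$ consist of $x$, then $m-1$ distinct items other than $x$ and $y$, then $T-m$ copies of $y$. On $X$, the item $y$ inherits a count of one. On $X'$ it finds a free counter. ∎

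The same streams show that Misra–Gries has spillover at least one.

Lossy Counting admits every arriving item, decrements all counters after every $k$ positions, and discards those that reach zero. It has error $T/k$ and uses $O(k\ell)$ counters [12]. On slotted streams the counter of $y$ depends only on the positions of $y$, so its spillover is zero.

### 3.2 Linear Sketches

Nelson, Nguyễn and Woodruff [15] estimate the frequency vector $f$ by $A^{\mathsf T}Af$, where $A$ has unit columns. The spillover of this estimator is the largest absolute inner product between two distinct columns. For $u^{-1/2}\le\eta<1/2$, making it at most $\eta$ requires $\Omega(\eta^{-2}\log u/\log(1/\eta))$ rows [2]. Theorem 1 shows that general summaries of insertion-only streams avoid this quadratic dependence on $1/\eta$.

## 4 A Counter Method with Low Spillover

Flood stores a level $\mu$ and a set $\mathcal T$ of items whose counters exceed $\mu$. Each position provides a budget of one for raising the level. While $j$ items are tracked, the price per unit of level is $\pi(j)$.

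**Algorithm 1: Flood$(X,\pi)$**

```
μ ← 0;  𝒯 ← ∅
for each position t do
    if x_t ≠ ⊥ then
        if x_t ∉ 𝒯 then add x_t to 𝒯 and set C[x_t] ← μ
        C[x_t] ← C[x_t] + 1
    budget ← 1
    while 𝒯 ≠ ∅ and π(|𝒯|)·(min C − μ) ≤ budget do
        y ← an item of 𝒯 with minimum counter
        budget ← budget − π(|𝒯|)·(C[y] − μ)
        μ ← C[y];  remove y and its counter
    μ ← μ + budget/π(|𝒯|)
estimate y by C[y] if y ∈ 𝒯, and by μ otherwise
```

Fix $\eta\in[0,1]$. For slotted and unslotted streams, respectively, we use the prices
$$\pi_{\rm s}(j)=k\,e^{-\eta(j-k)},\qquad \pi_{\rm u}(j)=\max\{\pi_{\rm s}(j),\,1/\eta\},$$
where the second requires $\eta>0$. Both are positive and nonincreasing. Since $e^{-z}\ge1-z$, both satisfy
$$\pi(j+1)\ge(1-\eta)\,\pi(j),\tag{1}$$
$$\pi(j)+k\eta j\ge k(1+k\eta).\tag{2}$$
This section uses exact arithmetic.

For the analysis, add a dummy item $\star$ that never occurs. A *state* is a real vector $h$ indexed by $\mathcal U\cup\{\star\}$ with $h(\star)=\min_y h(y)$. Let $N_h(z)=|\{y:h(y)>z\}|$. Define the new level $\operatorname{lev}(h)$ and the flooded state $F(h)$ by
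$$\int_{h(\star)}^{\operatorname{lev}(h)}\pi(N_h(z))\,dz=1,\qquad F(h)=\max\{h,\operatorname{lev}(h)\mathbf 1\}.\tag{3}$$
Maxima and inequalities between vectors are coordinatewise. The estimates of Algorithm 1 after $t$ positions are
$$h_0=0,\qquad h_t=F(h_{t-1}+e_{x_t}),$$
where $e_x$ is the unit vector at $x$ and $e_\bot=0$. The level is $\mu_t=h_t(\star)$, and the tracked set is $\mathcal T_t=\{y:h_t(y)>\mu_t\}$.

**Lemma 3 (Additive error).** *Let $f_t(y)$ count the occurrences of $y$ in the first $t$ positions. Then $f_t(y)\le h_t(y)\le f_t(y)+\mu_t$ and $\mu_t\le t/k$.*

*Proof.* Flooding either leaves a coordinate unchanged or raises it to $\mu_t$. The first claim follows by induction.

For the second, consider $\sum_y(h(y)-h(\star))$, which starts at zero and is never negative. An arrival increases it by at most one. The flood at position $i$ decreases it by $\int_{\mu_{i-1}}^{\mu_i}N_i(z)\,dz$, where $N_i=N_{h_{i-1}+e_{x_i}}$. These integrals therefore sum to at most $t$ over $i\le t$. By (3), the corresponding integrals of $\pi(N_i)$ sum to $t$. Integrating (2) gives $k(1+k\eta)\mu_t\le t+k\eta t$. ∎

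### 4.1 Flood on Neighboring Streams

A single inequality takes the place of an enumeration of states. In it, $\alpha$ is the part of the extra unit that still rests on $x$. The remainder has been passed on, after shrinking by a factor of $\eta$.

**Lemma 4.** *Let $X\to_xX'$ be slotted streams with final states $h$ and $h'$. For either price function, there is an $\alpha\in[0,1]$ such that*
$$h'\le h\le h'+\alpha e_x+\eta(1-\alpha)\mathbf 1.\tag{4}$$

**Corollary 1.** *On slotted streams, Flood has spillover $\eta$, and an update changes its own item's estimate by at most $1$. On unslotted streams with price $\pi_{\rm u}$, these bounds become $2\eta$ and $1+\eta$.*

The proofs use two facts about a single flood.

**Lemma 5.** *For all states $g,h$ and reals $c$, we have $F(h+c\mathbf 1)=F(h)+c\mathbf 1$, and $h\le g$ implies $F(h)\le F(g)$.*

*Proof.* The first claim is a change of variable in (3). If $h\le g$, then $h(\star)\le g(\star)$ and $\pi(N_h)\ge\pi(N_g)$. The integral for $h$ starts no later and has an integrand at least as large. Hence $\operatorname{lev}(h)\le\operatorname{lev}(g)$. ∎

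**Lemma 6.** *For every state $g$, item $x\in\mathcal U$ and $\alpha\ge0$, there is a $\beta\in[0,\alpha]$ such that*
$$F(g+\alpha e_x)\le F(g)+(\alpha-\beta)e_x+\eta\beta\mathbf 1 .$$

*Proof.* Put $\mu=g(\star)$, $a=\operatorname{lev}(g)$ and $b=\operatorname{lev}(g+\alpha e_x)\ge a$. Let
$$I=[g(x),\,g(x)+\alpha)\cap[\mu,b],$$
and let $\beta$ be the length of $I$. The function $p(z)=\pi(N_g(z))$ is positive and nondecreasing.

On $[\mu,b]$, the function $N_{g+\alpha e_x}$ equals $N_g+1$ inside $I$ and $N_g$ outside it. By (1) and (3),
$$1\ \ge\ \int_\mu^b p-\eta\int_I p\ =\ 1+\int_a^b p-\eta\int_I p .$$
Using the monotonicity of $p$ twice,
$$\int_a^b p\ \le\ \eta\int_I p\ \le\ \eta\int_{b-\beta}^b p\ \le\ \int_{b-\eta\beta}^b p .$$
Hence $b\le a+\eta\beta$.

Finally, $\max\{g(x)+\alpha,b\}=\max\{g(x),b\}+\alpha-\beta$, whether $b$ lies below, inside or above $[g(x),g(x)+\alpha]$. Therefore
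$$F(g+\alpha e_x)=\max\{g,b\mathbf 1\}+(\alpha-\beta)e_x\le F(g)+\eta\beta\mathbf 1+(\alpha-\beta)e_x .\qquad∎$$

*Proof of Lemma 4.* Immediately after the extra arrival, and before its flood, (4) holds with $\alpha=1$. Common arrivals preserve (4). Suppose it holds just before a flood. Lemmas 5 and 6 give
$$\begin{aligned}F(h')\le F(h)&\le F(h'+\alpha e_x)+\eta(1-\alpha)\mathbf 1\\&\le F(h')+(\alpha-\beta)e_x+\eta(1-\alpha+\beta)\mathbf 1 .\end{aligned}$$
This is (4) with $\alpha-\beta$ in place of $\alpha$. ∎

*Proof of Corollary 1.* The slotted case is immediate from (4).

In the unslotted case, first replace the update by $\bot$, which Lemma 4 covers. Then delete the $\bot$, which omits one application of $F$. Since $\pi_{\rm u}\ge1/\eta$, every state $g$ satisfies $g\le F(g)\le g+\eta\mathbf 1$. By Lemma 5, the remaining positions preserve these inequalities. So the deletion changes each estimate by at most a further $\eta$. ∎

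### 4.2 Privacy

We now release Flood on slotted streams. Each item $y$ has a public noise scale $\sigma_y>0$, which need not be fixed until the stream has ended. Let $K\ge1$ be a public bound on the number of tracked items, such as the one in Theorem 3 below. We follow the pattern of [10, 11]: noise hides the differences in shared counters, and a threshold hides items tracked in only one execution.

**Algorithm 2: Private Flood**

```
𝒯, C ← Flood(X, π_s);   γ ← sqrt(2 ln(K/δ))
for y ∈ 𝒯 do
    ĉ_y ← C[y] + N(0, σ_y²)
    if ĉ_y > T/k + 1 + γ·σ_y then release (y, ĉ_y)
```

The output is the unordered set of released pairs.

**Theorem 2.** *For $\delta\in(0,1)$, Algorithm 2 is $((\varepsilon_x),2\delta)$-DP, where*
$$\varepsilon_x=\frac{\Delta_x^2}{2}+\Delta_x\sqrt{2\ln(1/\delta)},\qquad \Delta_x^2=\frac1{\sigma_x^2}+\frac{\eta^2K}{\min_y\sigma_y^2}.$$

*Proof.* Let $X$ and $X'$ differ by one occurrence of $x$, in either direction. An item tracked in only one execution has estimate at most $T/k$ in the other, by Lemma 3. By Corollary 1, its counter is at most $T/k+1$. It is therefore released with probability at most $e^{-\gamma^2/2}=\delta/K$. So in each execution, with probability at least $1-\delta$, no such item is released. This event is independent of the noise on the shared items.

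Fix an event $A$. Let $p$ and $p'$ be the probabilities that the two outputs, restricted to shared items, lie in $A$. Corollary 1 shows that the shared counters satisfy Lemma 1 with $\Delta=\Delta_x$. The thresholds are the same in both executions, so $p\le e^{\varepsilon_x}p'+\delta$. Hence
$$\begin{aligned}\Pr[\mathcal M(X)\in A]&\le(1-\delta)p+\delta\\&\le e^{\varepsilon_x}(1-\delta)p'+2\delta\\&\le e^{\varepsilon_x}\Pr[\mathcal M(X')\in A]+2\delta .\qquad∎\end{aligned}$$

### 4.3 Performance and Utility

Algorithm 1 never enforces a capacity. Its table stays small because the level rises quickly whenever the table is crowded.

**Theorem 3.** *At every time $t\le T$, Flood with price $\pi_{\rm s}$ tracks at most*
$$k+\frac1\eta\min\{\ln k,\ 2\ln(1+k\eta\ell)\}$$
*items if $\eta>0$, and at most $k\ell$ items if $\eta=0$. With price $\pi_{\rm u}$ and $\eta\ge1/T$, it tracks at most $K_{\rm u}$ items.*

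The next lemma adapts the counting argument of Manku and Motwani [12] to the period since the table was last small. Write $\ln^+z=\ln\max\{z,1\}$.

**Lemma 7.** *For every integer $J\ge1$,*
$$|\mathcal T_t|\le J-1+\pi(J)\,(1+\ln^+\mu_t).$$
*If $\pi(J)\le1$, then $|\mathcal T_t|\le J-1$.*

*Proof.* Put $p=\pi(J)$ and assume $|\mathcal T_t|\ge J$. Let $s<t$ be the last time with $|\mathcal T_s|<J$. At least $J$ items remain above the level throughout each later flood, so each such flood raises the level by at least $1/p$. In particular, $(t-s)/p\le\mu_t$.

At most $J-1$ items of $\mathcal T_t$ have been tracked at all times in $[s,t]$. Any other item $y\in\mathcal T_t$ was last untracked at a time $t-a$ with $1\le a\le t-s$. Its counter equals $\mu_{t-a}$ plus its number of occurrences in the last $a$ positions, and it exceeds $\mu_t\ge\mu_{t-a}+a/p$. So $y$ occurs more than $a/p$ times in those positions. If $p\le1$ this is impossible, which proves the second claim.

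In general, give position $t-i+1$ the weight $1/\max\{i,p\}$, for $1\le i\le t-s$. The item $y$ occupies at least $\max\{1,a/p\}$ of the last $a$ positions, each of weight at least $1/\max\{a,p\}$. It therefore collects weight at least $1/p$. The total weight is at most
$$\int_0^{t-s}\frac{dz}{\max\{z,p\}}\le1+\ln^+\frac{t-s}{p}\le1+\ln^+\mu_t .$$
So there are at most $p(1+\ln^+\mu_t)$ such items. ∎

*Proof of Theorem 3.* Lemma 3 gives $1+\ln^+\mu_t\le\ell$. For $\eta=0$, take $J=1$ in Lemma 7.

For $\eta>0$, the choice $J=k+\lceil\eta^{-1}\ln k\rceil$ gives $\pi_{\rm s}(J)\le1$, and hence the first term of the minimum. For the second, put $z=k\eta\ell$ and $J=k+\lceil\eta^{-1}\ln(1+z)\rceil$. Then
$$\pi_{\rm s}(J)\,\ell\le\frac{k\ell}{1+z}=\frac1\eta\cdot\frac z{1+z}\le\frac1\eta\ln(1+z).$$

For $\pi_{\rm u}$, put $c=\max\{1,k\eta\}$ and $J=k+\lceil\eta^{-1}\ln c\rceil$, so that $\pi_{\rm u}(J)=1/\eta$. Each flood raises the level by at most $\eta$. Hence $\mu_t\le\min\{T/k,\eta T\}=\eta T/c$, and this bound is at least one. Lemma 7 gives
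$$|\mathcal T_t|\le k+\eta^{-1}\big(\ln c+1+\ln(\eta T/c)\big)=K_{\rm u}.\qquad∎$$

With the counters in a heap, each position takes $O(\log(K+1))$ amortized operations, because every removal can be charged to an insertion. For the parameters $T=2^{28}$ and $k=512$ used as an example in [10], spillover $0.1$ needs at most 574 counters on slotted streams. The bound $k\ell$ for spillover zero exceeds 7000.

For utility, note that with probability at least $1-2\delta$ the noise on every tracked item $y$ has magnitude at most $\gamma\sigma_y$. By Lemma 3, every released value then satisfies
$$f_y-\gamma\sigma_y\le\hat c_y\le f_y+T/k+\gamma\sigma_y,$$
and every item with $f_y>T/k+1+2\gamma\sigma_y$ is released.

**Corollary 2.** *Suppose that $\kappa=\max_y\sigma_y/\min_y\sigma_y$ is $o(\sqrt k/\log k)$ as $k\to\infty$. For a suitable $\eta$, Algorithm 2 uses $(1+o(1))k$ counters and has $\Delta_x=(1+o(1))/\sigma_x$ for all $x$.*

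*Proof.* Choose $\eta$ with $(\log k)/k=o(\eta)$ and $\eta=o(1/(\kappa\sqrt k))$. Theorem 3 gives $K=(1+o(1))k$. Theorem 2 gives $\sigma_x^2\Delta_x^2\le1+\eta^2K\kappa^2=1+o(1)$. ∎

An exact histogram has $\Delta_x=1/\sigma_x$. For SpaceSaving, Lemma 2 forces $\Delta_x\ge1/\sigma_y$ for every $y\neq x$. This is a factor of $\kappa$ worse for the most protected item.

## 5 Lower Bounds for Arbitrary Summaries

### 5.1 Overview

**Theorem 4.** *Let $400\le k\le T$, and consider a summary with error $T/k$ and spillover $\eta$. In the slotted model, let $0\le\eta\le1$ and $K=K_{\rm s}$. In the unslotted model, let $1/T\le\eta\le1/16$ and $K=K_{\rm u}$. If $u\ge2K$, then the summary uses $S=\Omega(K\log(u/K))$ bits.*

Each hard stream contains $M\le K$ *blocks*, and each block consists of copies of one item. We assign to the blocks disjoint *pools* of $Q=\lfloor u/K\rfloor\ge2$ items. Each block draws its item uniformly and independently from its pool. We then recover many of these items from the memory state, by running the summary on continuations of our choice.

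The standard bound
$$S\ge\lfloor k/4\rfloor\log_2Q\tag{5}$$
has this form. Take $\lfloor k/4\rfloor$ blocks of length $\lceil3T/k\rceil\le4T/k$, padded with $\bot$ in the slotted model. An item occurs exactly when its estimate exceeds $T/k$, so the state determines all the chosen items.

To go further, we group the blocks into *layers* of geometrically decreasing length. Blocks in the later layers are far shorter than the permitted error, so accuracy alone would let the summary forget them. But it cannot forget an item quickly at all times, or its error would grow too large. Nor can it easily choose to forget only when earlier layers are present, because those layers have little influence on other items.

For slotted streams, we show that after $r$ layers the summary forgets at an average rate of $O(1/k+\eta r)$ occurrences per position. The next layer can then hold $\Omega(1/(1/k+\eta r))$ recoverable items. The bound comes from the identity
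$$K_{\rm s}-k=\int_0^{\min\{\ell,1/\eta\}}\frac{dr}{1/k+\eta r}.\tag{6}$$

### 5.2 Slotted Streams

We first define a rate of forgetting for an arbitrary summary. Fix an item $x$ and a stream $B$ that does not contain it. For a set $Z$ of positions, let $B[Z\to x]$ be the stream obtained by overwriting those positions with $x$. For integers $0\le s\le T$, define
$$\Lambda^x_B(s)=\max_{Z\subseteq\{s+1,\dots,T\}}\Big(|Z|-E_x\big(B[Z\to x]\big)\Big).$$
This is the largest undercount of $x$ that can be caused after time $s$. It plays the role of the remaining rise of the level in Flood.

**Lemma 8.** *The function $\Lambda_B^x$ is nonincreasing and takes values in $[-T/k,T/k]$. If $B'$ is obtained from $B$ by removing $d$ updates, then $|\Lambda^x_B(s)-\Lambda^x_{B'}(s)|\le\eta d$ for all $s$.*

*Proof.* Increasing $s$ shrinks the family of sets $Z$. The item $x$ has frequency $|Z|$ in $B[Z\to x]$, which gives the range. For each $Z$, the stream $B'[Z\to x]$ is obtained from $B[Z\to x]$ by removing at most $d$ updates, none of which is $x$. So each term of the maximum changes by at most $\eta d$. ∎

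If $\eta>1/400$, then $K_{\rm s}=O(k)$ and (5) suffices. Assume from now on that $\eta\le1/400$.

**The hard stream.** Let $L$ be the largest power of two with $4L\le T$, so that $L>T/8$. Put $R=\lfloor\min\{\ell,1/(400\eta)\}\rfloor\ge1$. For $1\le r\le R$, put
$$L_r=\frac L{2^{r-1}},\qquad v_r=\frac1k+\eta r,\qquad b_r=\Big\lfloor\frac1{200v_r}\Big\rfloor,\qquad w_r=\Big\lfloor\frac{L_r}{b_r}\Big\rfloor .$$
Since $v_r\le1/200$, we have $b_r\ge1$. Since $2^{R-1}\le T/k$, we have $L_r>k/8\ge b_r$. Thus each $L_r$ is an integer, and
$$b_r\ge\frac1{400v_r},\qquad w_r\ge\frac{L_r}{2b_r}\ge100\,v_rL_r.\tag{7}$$

Choose a time $t$ uniformly from $\{3L,\dots,4L-1\}$, independently of the items, and put $t_r=L_r\lfloor t/L_r\rfloor$. Layer $r$ consists of $b_r$ consecutive blocks of length $w_r$, placed at the start of the window
$$(t_r-2L_r,\ t_r-L_r]\ \subseteq\ (t-3L_r,\ t].$$
The windows are disjoint, because $t_{r+1}-2L_{r+1}\ge t_r-L_r$. All other positions hold $\bot$. By (6), the number of blocks $M=\sum_r b_r$ is at most $K_{\rm s}$, so the pools can be chosen disjoint.

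Call this stream $X$, and let $B_i$ be the stream containing only layers $1,\dots,i$. Note that $B_i$ depends on $t$ only through $t_i$.

**Lemma 9.** *Fix the items of all blocks, and let $x$ belong to a pool of layer $r$. Then the nonnegative quantity*
$$D=\Lambda^x_{B_{r-1}}(t-3L_r)-\Lambda^x_{B_{r-1}}(t)$$
*has expectation at most $3L_r\big(16/k+2\eta(r-1)\big)$ over the choice of $t$.*

*Proof.* Write $\lambda_B(s)=\Lambda^x_B(s-1)-\Lambda^x_B(s)$, so that
$$D=\sum_{a=0}^{3L_r-1}\lambda_{B_{r-1}}(t-a).$$
Fix $a$ in this range, and note that $t-a\ge1$. The empty stream $B_0$ does not depend on $t$. Summing over the $L$ values of $t$ telescopes, and Lemma 8 gives
$$\mathbb E\,\lambda_{B_0}(t-a)\le\frac{2T/k}{L}\le\frac{16}k .$$

Now let $1\le i<r$ and condition on $t_i$. This fixes both $B_i$ and $B_{i-1}$, and leaves $t$ uniform on $L_i$ consecutive values. For $B\in\{B_{i-1},B_i\}$, telescoping gives
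$$\mathbb E[\lambda_B(t-a)\mid t_i]=\frac{\Lambda_B^x(t_i-a-1)-\Lambda_B^x(t_i+L_i-a-1)}{L_i}.$$
Layer $i$ has at most $L_i$ updates. By Lemma 8, the two choices of $B$ give values within $2\eta$ of each other. Taking expectations and summing over $i$,
$$\mathbb E\,\lambda_{B_{r-1}}(t-a)\le16/k+2\eta(r-1).$$
Summing over $a$ completes the proof. ∎

**Lemma 10.** *Fix a block of layer $r$. There is a deterministic decoder that receives $t$, the items of layers $1,\dots,r-1$, and the memory state after $t$ positions of $X$, and that either returns the item of the block or reports failure. It fails with probability at most $1/2$.*

*Proof.* The decoder can construct $B=B_{r-1}$. For each $x$ in the block's pool, it finds the lexicographically first set $Z\subseteq\{t+1,\dots,T\}$ attaining $\Lambda_B^x(t)$. It then computes
$$g(x)=E_x\big(X[Z\to x]\big)-E_x\big(B[Z\to x]\big).$$
The first term is obtained by resuming from the memory state, since $X$ is empty after time $t$. The decoder returns an item with $g(x)>2\eta L_r$ if there is one, and otherwise reports failure.

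Layers $r,\dots,R$ contain fewer than $2L_r$ updates. If $x$ is not the item of the block, then none of these updates is $x$, and so $g(x)\le2\eta L_r$. Hence the decoder never returns a wrong item.

Now let $x$ be the item of the block, and let $P$ be the block's set of $w_r$ positions. Removing the other updates of layers $r,\dots,R$ gives
$$E_x\big(X[Z\to x]\big)\ge E_x\big(B[P\cup Z\to x]\big)-2\eta L_r .$$
The sets $P$ and $Z$ are disjoint and lie after time $t-3L_r$. With $D$ as in Lemma 9,
$$\begin{aligned}w_r+|Z|-E_x\big(B[P\cup Z\to x]\big)&\le\Lambda^x_B(t-3L_r)\\&=D+|Z|-E_x\big(B[Z\to x]\big).\end{aligned}$$
Together these give $g(x)\ge w_r-D-2\eta L_r$. So failure requires $D+4\eta L_r\ge w_r$. By Lemma 9, the left side has expectation at most $48v_rL_r$. By (7) and Markov's inequality, the failure probability is at most $48/100$. ∎

*Proof of Theorem 4 for slotted streams.* Let $Y_1,\dots,Y_M$ be the items of the blocks, ordered by layer, and let $\Sigma$ be the memory state at time $t$. The decoder for block $j$ is a function of $(\Sigma,t,Y_{<j})$, and it determines $Y_j$ unless it fails. In terms of Shannon entropy, Lemma 10 gives $H(Y_j\mid\Sigma,t,Y_{<j})\le\frac12\log_2Q$. By the chain rule,
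$$M\log_2Q=H(Y_1,\dots,Y_M\mid t)\le S+\tfrac12M\log_2Q .$$
Hence $S\ge\frac12M\log_2Q$.

It remains to bound $M$ from below. The integrand in (6) is nonincreasing, and $R+1\ge\min\{\ell,1/\eta\}/400$. By (7),
$$k+400M\ \ge\ \sum_{r=0}^R\frac1{1/k+\eta r}\ \ge\ \int_0^{R+1}\frac{dr}{1/k+\eta r}\ \ge\ \frac{K_{\rm s}-k}{400}.$$
So $\max\{k,M\}=\Omega(K_{\rm s})$. Combining this with (5) proves the claim. ∎

### 5.3 Unslotted Streams

Without empty slots, the passage of time is itself caused by other items' updates, and so it falls under the spillover constraint. Every layer can then hold $\Omega(1/\eta)$ items.

*Proof of Theorem 4 for unslotted streams.* Put $b=\lfloor1/(16\eta)\rfloor\ge1$ and $R=\lfloor\ln(e\eta T)\rfloor\ge1$. Let $X$ be the concatenation of layers $1,\dots,R$, where layer $r$ has $b$ blocks of length $2^{R-r}$. Its length is less than $b2^R\le T/8$. The number of blocks $M=bR$ lies between $(K_{\rm u}-k)/64$ and $K_{\rm u}$.

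We recover all the items from the state after $X$, one layer at a time. Suppose that the concatenation $B$ of layers $1,\dots,r-1$ is known, and put $w=2^{R-r}$. For an item $x$ in a pool of layer $r$, let $\phi(q)=E_x(Bx^q)$, where $x^q$ denotes $q$ copies of $x$.

For $q^*=w\lfloor T/(2w)\rfloor\in[T/4,T/2]$, the error bound gives
$$\phi(q^*)-\phi(0)\ge q^*-2T/k\ge q^*/2 .$$
So some $q\in\{0,w,\dots,q^*-w\}$ satisfies $\phi(q+w)-\phi(q)\ge w/2$. The decoder finds such a $q$, and computes $E_x(Xx^q)$ from the memory state.

Layers $r,\dots,R$ contain fewer than $2bw$ updates. Deleting those that differ from $x$ changes this estimate by at most $2\eta bw\le w/8$. The result is $Bx^{q+w}$ if $x$ was chosen, and $Bx^q$ otherwise. So $E_x(Xx^q)-\phi(q)$ is at least $3w/8$ in the first case, and at most $w/8$ in the second.

The state therefore determines all $M$ items, and $S\ge M\log_2Q$. Combining this with (5) proves the claim. ∎

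Both $K_{\rm s}$ and $K_{\rm u}$ are at most $2T$ in the stated ranges. Hence $u\ge T^2$ implies $u\ge2K$ and $\log(u/K)=\Omega(\log u)$, and Theorem 4 gives the lower bounds of Theorem 1. The upper bounds follow from Section 4 and the rounding argument in Appendix B.

## 6 Conclusion

SpaceSaving and Lossy Counting are the two ends of a trade-off between memory and spillover, and a level that accelerates with the size of the table is optimal along all of it. On slotted streams, spillover $(\ln k)/k$ needs at most $2k$ counters, while removing the rest costs a factor of $\log(T/k)$.

Our lower bounds concern deterministic summaries, and hence mechanisms that add noise to one. They do not cover every private mechanism. It remains open how much memory item-dependent budgets require in general, and what the trade-off becomes when spillover is summed over all other items.

## A Related Work

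Chan et al. [6] bounded the $\ell_1$ sensitivity of Misra–Gries. Lebeda and Tětek [11] and Holland [10] obtained noise independent of the capacity by describing the differences between neighboring summaries. These analyses bound the size and shape of the difference, but do not tie it to the updated item.

Several ingredients of Section 4 have earlier sources. Viewing counters as heights above a common level is the correspondence between Misra–Gries and SpaceSaving found by Agarwal et al. [1]. That order-preserving maps commuting with constants do not amplify uniform differences is due to Crandall and Tartar [7]. At $\eta=0$, Flood is Lossy Counting with its decrements spread evenly over time. EARDet [18] also drives Misra–Gries decrements by elapsed time, by filling idle link capacity with virtual traffic.

Without a spillover constraint, Misra–Gries is essentially optimal [4, 17], so earlier lower bounds for this problem cannot show the separation proved here. Epasto, Lyu and Manurangsi [8] prove space lower bounds for user-level private continual release, for different problems. Andersson et al. [3] study the difference between leaving an empty slot and shifting the stream, and show that it affects the error of additive-noise continual counters. Theorem 1 shows an effect on memory for a single release.

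Randomized methods such as Sticky Sampling [12] and sample-and-hold [9] treat items independently, using an expected number of counters that does not grow with $T$. They may exceed their error bound with small probability, and for a fixed random seed one update can change its own item's estimate by far more than one. Theorem 4 does not apply to them.

## B Deferred Proofs for Section 4

*Proof of the upper bounds in Theorem 1.* First let $\eta\ge1/T$. Run Flood with parameters $2k$ and $\eta/4$, using the price for the relevant model. In exact arithmetic, its error is at most $T/(2k)$ and its spillover is at most $\eta/2$.

After each flood, round the level up to a multiple of $\rho=1/(2T^2)$, and discard the counters that no longer exceed it. The resulting map $\tilde F$ satisfies $F(g)\le\tilde F(g)\le F(g)+\rho\mathbf 1$ for every state $g$. By Lemma 5 and induction, the rounded states satisfy
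$$h_t\le\tilde h_t\le h_t+t\rho\mathbf 1 .$$
Error and spillover each grow by at most $T\rho=1/(2T)$, so they remain at most $T/k$ and $\eta$.

The proof of Lemma 7 applies to the rounded algorithm, since rounding only increases each rise of the level. The rounded level is at most $\mu_t+1$, which at most doubles the factor $1+\ln^+\mu_t$. The table size is therefore at most twice the bound of Theorem 3 with parameters $(2k,\eta/4)$ and horizon $4T$. This is $O(K_{\rm s})$ or $O(K_{\rm u})$, respectively. Every stored number is a multiple of $\rho$ of size $O(T)$, so each entry takes $O(\log u+\log T)=O(\log u)$ bits.

It remains to treat $\eta<1/T$ in the slotted model. Run Flood with spillover parameter zero. Then $\mu_t=t/k$, all counters are multiples of $1/k$, and no rounding is needed. The table holds at most $k\ell$ items. Since $k\ell\le T$, we have $k\eta\ell\le1$, and therefore $K_{\rm s}\ge k\ell\ln2$. ∎
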